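# How many synapses does a spike-by-spike code need?

Claude

*Autonomous unpublished manuscript*

**A network of $N$ integrate-and-fire neurons can track a signal with an error of order $1/N$, far below the $1/\sqrt N$ of a Poisson population. The standard networks that do so use of order $N^2$ synapses. Here we ask how much of this wiring is necessary. We consider scalar signals with bounded positive drive, instantaneous synapses and bounded firing rates, and we allow arbitrary weights and initial voltages. If all components are exact, eight recurrent inputs per neuron suffice for the optimal order $1/N$. If every synaptic pulse, threshold and initial voltage carries independent multiplicative noise of finite Fisher information, then no network with $K$ inputs per neuron can guarantee an error below order $1/\sqrt{NK}$ from signal onset, whatever the decoder. For neurons with a hard reset, and symmetric noise of at most 10% with positive density near its mean, we construct networks that attain this bound up to a power of $\log N$, for every $K\ge2$. Dense wiring is thus unnecessary for $1/N$ precision with exact components, and unavoidable with noise of this kind.**

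Recurrent connections allow neurons to coordinate their spikes, so that each spike corrects the error left by the others [1]. Brendel et al. showed that local plasticity can establish this coordination [2]. Their theory assumes all-to-all connectivity. In simulations, they also found that performance stays near the discretization limit when half of the connections are removed at random.

Later work has analysed noise, delays and perturbed weights in densely connected networks [3, 4, 5]. The cost of dense wiring has been raised as a problem for such models [6], and synaptic transmission accounts for much of the brain's energy use [7]. However, these studies concern particular architectures. They leave open how many connections could be removed if the remaining ones were chosen as well as possible.

We study this question for leaky integrate-and-fire neurons, measuring time in membrane time constants. A signal $x(t)$ enters the network through the drive $c=\dot x+x$. It is read out as $\hat x=\sum_k D_kr_k$, where $r_k$ is the filtered spike train of neuron $k$. Each neuron receives connections from at most $K$ others and may fire at most twice per unit time. We ask for the smallest error that can be guaranteed over a trial, for every drive with $1\le c(t)\le2$ (definitions and proofs are in the Supplementary Information). Since the readout decays between spikes, this error is at least of order $1/N$.

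Why should sparse wiring be difficult? A neuron that is about to fire needs to know $x-\hat x$, and $\hat x$ depends on the past spikes of the entire population. However, only a few neurons need this information at any one time. We can therefore arrange small modules on a ring and let them take turns, as in an interleaved converter [8] or a pulse-gated chain [9]. Each module hears its two neighbours directly. The contribution of all other modules reaches it through the *timing* of two interneurons.

The use of spike times for linear computations is due to Maass [10], and the exponential time variable that makes them exact appears in [11]. The obstacle here is that the neurons of [2] reset by subtraction, so an interneuron cannot erase the value that it stored on its previous turn. We overcome this with a recursion that reuses the old value. The resulting ring reproduces the readout of any network with the learnt connectivity $\Omega=-FD$ exactly, in any signal dimension, provided that thresholds are positive and activity stays bounded (Theorem 1). For our scalar signals, it gives

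$$|x(t)-\hat x(t)|\le 5/N\quad\text{at all times, with }K=8. \tag{1}$$

The connections need not be placed by hand. If all but a fraction $8\sqrt{\ln N/N}$ of them are removed at random, then with high probability there are weights on the remainder that give an error of order $1/N$ (Corollary 2).

These constructions rely on exact components. Suppose now that each synaptic pulse has a random amplitude, that each threshold is redrawn after a spike, and that the initial voltages are uncertain in the same way. A slightly stronger signal then produces the same spikes as slightly weaker components. The network can tell the two apart only by averaging over many synaptic events. Within one time constant there are only $O(NK)$ such events, so that

$$\text{error}\ \ge\ \frac{\text{const}}{\sqrt{NK}} \tag{2}$$

for all weights, all decoders, and either subtractive or hard resets (Theorem 2). The argument is Le Cam's two-point method [12] applied to a scaling symmetry, and is in the spirit of earlier work on the cost of analog precision [13]. It shows that $1/N$ precision requires a fixed fraction of all $N^2$ connections. Under this noise model, the fraction of one half retained in [2] can be lowered by at most a constant factor.

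Can the bound be reached? Averaging over independent, densely connected groups suggests that it can, but leaves uncorrected any bias that the groups share. We instead let a committee of neurons time each output spike relative to an earlier one. Committees that span longer intervals listen to more spikes and have more members. The intervals are nested dyadically, as in the binary-tree method for noisy counting [14], and each committee reports its median spike time. For hard resets and symmetric noise of at most 10% with positive density near its mean, this yields

$$\text{error}\ \le\ \text{const}\cdot\frac{\log^8N}{\sqrt{NK}}\qquad(2\le K<N) \tag{3}$$

with high probability over $N$ time constants (Theorem 3).

In summary, the optimal error is of order $1/N$ with exact components, even at constant in-degree. With noisy components and hard resets it is $(NK)^{-1/2}$ up to logarithms, whenever the assumptions of both (2) and (3) hold. The Poisson scaling and the spike-by-spike scaling are the two ends of this second law. Such noisy networks can beat the square-root law in the number of spikes, but cannot beat it once synaptic events are counted.

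These results have three limitations. First, our networks are designed rather than learnt. They use strong gating pulses and prescribed initial voltages, and they do not obey Dale's law. The logarithmic factor in (3) is large, so that construction settles the exponent and is not a practical circuit. Second, (2) assumes that the network has no noise-free voltage reference, and it does not cover the additive current noise simulated in [2]. It concerns a guarantee that holds from signal onset, and for an estimate at a single late time $t$ it weakens by a factor $\sqrt t$. Third, for subtractive resets we prove (1) and (2), but we do not know whether (2) is tight.

# Supplementary Information

## S1. Networks, noise and precision

The signal $x(t)\in\mathbb R^M$ obeys $\dot x=-x+c$, with $x(0)=0$. Between spikes,

$$\dot V_i=-V_i+F_i\cdot c(t),\qquad \dot r_i=-r_i .$$

The traces $r_i$ start at zero and increase by one at each spike. The readout is $\hat x=\sum_kD_kr_k$. Weights, thresholds $T_i$ and initial voltages are real parameters that do not depend on the signal. A neuron with a negative threshold fires tonically unless it is inhibited.

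Spikes at the same instant are processed in *rounds*. All neurons with $V_i\ge T_i$ fire, and then each firing neuron $k$ adds a pulse $\Omega_{ik}$ to each $V_i$. This is repeated until all voltages are below threshold. With a *subtractive reset*, as in [2], the pulse $\Omega_{ii}$ is the only reset. With a *hard reset*, a firing neuron's voltage is set to zero before the pulses are delivered. The *in-degree* of neuron $i$ is the number of $k\ne i$ with $\Omega_{ik}\ne0$.

In a *noisy* network, every nonzero pulse and every initial voltage is multiplied by an independent copy of a random variable $\xi>0$. The threshold is $T_i\xi$, with a new copy at the start and after each spike of neuron $i$. We call each copy a *draw*. An *exact* network has $\xi=1$. We use two conditions on the noise.

**(A)** The density $f$ of $\ln\xi$ has an absolutely continuous square root, and its Fisher information $J=4\int((\sqrt f)')^2$ is finite.

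**(B)** $\xi$ is symmetric about $1$, lies in $[0.9,1.1]$, and has a density that is at least $g_0>0$ on $[1-\sigma_0,1+\sigma_0]$, for some $0<\sigma_0\le0.1$.

Lognormal noise with log-variance $\sigma^2$ satisfies (A), with $J=\sigma^{-2}$. The density $10\cos^2(5\pi(\xi-1))$ on $[0.9,1.1]$ satisfies both conditions.

For $M=1$ and $H\ge1$, a network has *precision $\varepsilon$ on $[0,H]$* if, for every measurable drive with values in $[1,2]$, the following holds with probability at least $3/4$: throughout $[0,H]$, we have $|x-\hat x|\le\varepsilon$, and no neuron fires more than twice in an interval of unit length.

The usual discretization limit takes the following form. For $c=1$, the interval $[0,1]$ contains a spike-free interval of length $g=1/(2N+1)$. Across it, the error changes from some value $z$ to $e^{-g}z+1-e^{-g}$. Hence

$$\varepsilon\ge\tanh(g/2)\ge\frac1{7N}.$$

## S2. Exact components: a sparse ring with the same readout

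Consider an exact *reference network* of $L$ neurons with subtractive reset, $\Omega_{ik}=-F_i\cdot D_k$, positive thresholds and zero initial voltages. Its voltages are $V_i=F_i\cdot(x-\hat x)$. This is the learnt form in [2] without the quadratic firing cost. In this section, $|\cdot|$ is the maximum norm.

**Theorem 1.** *Suppose that, on some class of signals, the reference network fires finitely many spikes in bounded intervals, and that $|x|,|\hat x|\le B$ at all times and after every round. For every integer $n\ge10$, there is an exact network with subtractive reset that has the same readout at all times, for all signals in the class. It has $n(L+M+1)$ neurons and in-degree at most $\max(3L+2M+1,\,4L+4)$.*

*The network contains $n$ copies of each reference neuron. Time is divided into slots of length $1/n$, and copy $s\bmod n$ fires the reference neuron's spikes in slot $s$. The copies fire no other spikes. Each remaining neuron fires exactly once in every $n$th slot.*

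*Proof.* Put $h=1/n$. Module $j\in\mathbb Z/n\mathbb Z$ consists of $L$ coding neurons, $M$ memory neurons and one clock. The coding neurons have the feedforward weights, thresholds and decoding weights of the reference network. All other neurons have threshold $-1$ and zero feedforward and decoding weights.

Clock $j$, for $0\le j<n$, has no inputs, reset $1-e$, and initial voltage $-e^{jh}$. It fires at the times $sh$ with $s\equiv j\pmod n$. Slot $s$ begins after the first round at time $sh$, and includes the first round at time $(s+1)h$. Module $s\bmod n$ is *on duty* in slot $s$.

We work with $U_i=e^tV_i$. A pulse $\omega$ at time $t$ adds $\omega e^t$ to $U_i$, and this contribution does not decay.

*The quantities to be stored.* In the reference network, let $P_s$ be the value of $e^t\hat x$ at the end of slot $s$, with $P_s=0$ for $s<0$. Define

$$Z_s=\sum_{q\ge0}(P_{s-qn}-P_{s-qn-1}),\qquad S_s=Z_{s-1}+\dots+Z_{s-n+3}.$$

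Thus $Z_s$ is the contribution of slots $s,s-n,\dots$ to $e^t\hat x$. Since $|P_s|\le Be^{(s+1)h}$, summing a geometric series gives $|Z_s|\le4Be^{(s+1)h}$. Also,

$$S_s=P_{s-1}-Z_{s-n+2}-Z_{s-n+1}-Z_{s-n},$$

so $|S_s|\le13Be^{sh}$. Define $Y_s$ recursively by $Y_s=0$ for $s<0$ and

$$Y_s+2Y_{s-n+2}=S_s. \tag{S1}$$

As $2e^{-1+2h}<0.9$, induction gives $|Y_s|\le130Be^{sh}$. Put $y_s=Y_s-Y_{s-n}$. Subtracting (S1) at $s-2$ from (S1) at $s$, we find

$$y_s=Y_{s-n}+Y_{s-2}-2Y_{s-n+2}+Z_{s-1}+Z_{s-2}-Z_{s-n+1}-Z_{s-n+2}. \tag{S2}$$

Let $\gamma=h/(600B)$. We want memory neuron $a$ of the module on duty to fire at the time $\theta_{s,a}$ given by

$$e^{\theta_{s,a}}=e^{(s+1/2)h}+\gamma y_{s,a}. \tag{S3}$$

Since $\gamma|y_s|<\tfrac h2e^{sh}$, this time lies strictly inside slot $s$. We call the first term in (S3) the *nominal part* of the spike. The second terms, summed over this neuron's spikes up to slot $s$, give $\gamma Y_{s,a}$.

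*The connections.* The neurons of module $j$ receive the following weights, which include their resets.

| Target | Source | Weight |
|---|---|---|
| coding $i$ | coding $k$ of modules $j-1,j,j+1$ | $-F_i\cdot D_k$ |
| coding $i$ | memory $a$ of module $j-1$ | $-F_{ia}/\gamma$ |
| coding $i$ | memory $a$ of module $j+1$ | $-2F_{ia}/\gamma$ |
| memory $a$ | memory $a$ of modules $j-2,j$ | $-1$ |
| memory $a$ | memory $a$ of module $j+2$ | $2$ |
| memory $a$ | coding $k$ of modules $j-2,j-1$ | $-\gamma D_{ak}$ |
| memory $a$ | coding $k$ of modules $j+1,j+2$ | $\gamma D_{ak}$ |

Each of these neurons also receives weights $\omega_0$ and $\omega_1$ from clocks $j$ and $j+1$. This gives the stated in-degree. Its initial voltage is the one that would have resulted if the clocks had run at all negative times, and the memory neurons had fired at their nominal times in all slots $s<0$.

Fix such a neuron, and let $s\equiv j$. By periodicity, the nominal parts of all memory spikes before slot $s$ contribute $\beta e^{sh}$ to its $U$, where $\beta$ depends on neither $s$ nor the signal. With $\kappa=(1-e^{-1})^{-1}$, the clocks contribute

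$$\kappa e^{sh}(\omega_0+\omega_1e^{h-1})\ \text{ in slot }s,\qquad \kappa e^{sh}(\omega_0+\omega_1e^{h})\ \text{ in the next }n-1\text{ slots}.$$

These two linear forms in $(\omega_0,\omega_1)$ are independent, so we can prescribe both. We make the first equal to $-\beta e^{sh}$ for a coding neuron, and to $-(\beta+e^{h/2})e^{sh}$ for a memory neuron. We make the second equal to $-Ge^{sh}$, with $G$ chosen below.

*Verification.* We argue by induction over spikes, assuming that all spikes so far have occurred as intended.

For a neuron off duty, the clocks contribute at most $-G/e$ to the voltage. All other contributions are bounded uniformly in time and in the signal, by the bounds on $x,\hat x,Z_s$ and $Y_s$. For large enough $G$, the neuron stays below threshold.

For a coding neuron on duty in slot $s$, the nominal and clock contributions cancel. By (S1), the memory neurons contribute

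$$-F_i\cdot(Y_{s-1}+2Y_{s-n+1})=-F_i\cdot(Z_{s-2}+\dots+Z_{s-n+2})$$

to $U_i$. This accounts for all modules except $j-1$, $j$ and $j+1$, which the neuron hears directly. Hence $V_i=F_i\cdot(x-\hat x)$, and it fires exactly when the reference neuron does.

For a memory neuron on duty that has not yet fired in slot $s$, the table and (S2) give $U=-e^{(s+1/2)h}-\gamma y_{s,a}$. It reaches threshold when $U=-e^t$, that is, at $\theta_{s,a}$. Its voltage is then reset to $-2$. Since $h<\ln2$, it does not fire again in this slot.

The same formulas describe the initial state as the end of slot $-1$, with all $Z$ and $Y$ equal to zero. There, only clock $0$ is at threshold, which starts the induction. ∎

**Corollary 1.** *For $N\ge30$, there is an exact network with subtractive reset, at most $N$ neurons and in-degree at most $8$ that has precision $5/N$ on every interval $[0,H]$.*

*Proof.* Let $n=\lfloor N/3\rfloor$. Take one reference neuron with $F=1$, $D=3/n$ and $T=D/2$. Its voltage $x-\hat x$ stays in $[-D/2,D/2]$, and $D/2\le5/N$. Its interspike intervals are at least $D/(2+D/2)>1/n$, so each slot contains at most one spike. Apply Theorem 1 with $L=M=1$ and $B=3$. A unit interval meets at most two slots of any residue class modulo $n$, which gives the rate bound. ∎

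**Corollary 2.** *Retain each directed connection between $N$ neurons independently with probability $\rho\ge8\sqrt{\ln N/N}$, and keep the resets. With probability tending to one, the retained connections support an exact network with subtractive reset and precision $O(1/N)$ on every interval $[0,H]$.*

*Proof.* Place the network of Corollary 1, with $n=\lfloor N/400\rfloor$, on $3n$ fixed neurons. Replace each of its $14n$ connections $k\to i$ by a path through a separate relay. A relay has zero feedforward weight and initial voltage, threshold $1/2$, input weight $1$ and reset $-1$, and it passes on the original weight.

In the original network, all spikes occur in the first round of an instant, and each firing neuron is brought below threshold by its own reset. Delaying all other pulses by one round therefore changes no spike time.

Each connection shares its source with at most $5$ others, and its target with at most $7$. We can thus colour the connections with $13$ colours so that those of one colour have distinct sources and distinct targets. Give each colour a pool of $28n$ spare neurons, and choose the relays one at a time.

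Each connection has at least $14n$ unused candidates. Each candidate has both required connections with probability $\rho^2$, independently of the other candidates and of earlier choices. The failure probability is at most $14n\exp(-14n\rho^2)\to0$. All unused weights are set to zero, and all unused neurons are kept silent. ∎

## S3. Noisy components: a lower bound for all networks

**Theorem 2.** *Assume (A), and allow either reset. Fix $t\ge1$ and any estimate of $x(t)$ computed from the spike trains up to time $t$. Suppose that, for every constant drive $c\in[1,2]$, with probability at least $3/4$ the network uses at most $E$ draws up to time $t$ and the estimate has error at most $\varepsilon$. Then*

$$\varepsilon\ge\frac17\min\Big(1,\frac1{\sqrt{JE}}\Big).$$

*In particular, if a network of $N$ neurons with in-degree at most $K$ has precision $\varepsilon$ on $[0,H]$, then*

$$\varepsilon\ge\frac17\min\Big(1,\frac1{\sqrt{2JN(K+3)}}\Big).$$

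*Proof.* Let the network take its draws, as it needs them, from a single independent sequence $\boldsymbol\xi=(\xi_1,\xi_2,\dots)$, with a fixed order for simultaneous requests. Multiplying the drive and all draws by $e^\theta$ multiplies all voltages and thresholds by $e^\theta$. Hence the runs $(1,\boldsymbol\xi)$ and $(e^\theta,e^\theta\boldsymbol\xi)$ have identical spikes.

By Cauchy–Schwarz,

$$\int\Big(\sqrt{f(z)}-\sqrt{f(z-\theta)}\Big)^2dz\le J\theta^2/4 .$$

The left side is the squared Hellinger distance. It is subadditive over independent coordinates, and its square root bounds the total variation distance [12]. The laws of the first $E$ entries of $\boldsymbol\xi$ and of $e^\theta\boldsymbol\xi$ are therefore within $\theta\sqrt{JE}/2$ in total variation. Choose

$$\theta=\min\Big(\ln2,\frac1{2\sqrt{JE}}\Big),$$

so that this distance is at most $1/4$.

Call a run successful if it meets both the bound on draws and the bound on the error. Success depends only on the first $E$ draws. The run $(1,\boldsymbol\xi)$ succeeds with probability at least $3/4$, and the run $(e^\theta,e^\theta\boldsymbol\xi)$ with probability at least $1/2$. Both therefore succeed for some $\boldsymbol\xi$. They produce the same estimate, so

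$$2\varepsilon\ge(e^\theta-1)(1-e^{-t})\ge0.63\,\theta .$$

This proves the first claim.

For the second, take $t=1$. With at most two spikes per neuron, the network uses at most $2N(K+1)$ draws for pulses, $3N$ for thresholds and $N$ for initial voltages. ∎

In particular, precision $C/N<1/7$ requires $K+3\ge N/(98JC^2)$. The proof uses only the average in-degree.

## S4. Noisy components: a network that attains the bound up to logarithms

**Theorem 3.** *Assume (B) and a hard reset. There are constants $C$ and $N_0$, depending only on the law of $\xi$, such that the following holds for all $N\ge N_0$ and $2\le K<N$. Some network with at most $N$ neurons and in-degree at most $K$ has precision*

$$\frac{C\log^8N}{\sqrt{NK}}$$

*on $[0,N]$. For each drive, its failure probability is at most $1/N$.*

We first describe the circuit and analyse the timing of a single output spike. We then show that the timing errors accumulate slowly.

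### Gates

A *late gate* has input weights $1$ and threshold $1.4$. An *early gate* has input weights $1$, threshold $1/2$ and self-weight $-2$. Neither receives feedforward input, and both start at zero. Suppose that each use of a gate consists of two pulses at most $0.1$ apart in time, and that uses are at least $3$ apart.

The late gate then fires exactly once per use, at the second pulse. Indeed, its threshold lies in $[1.26,1.54]$, one pulse gives at most $1.1$, and two give at least $0.9(1+e^{-0.1})>1.54$.

The early gate fires exactly once per use, at the first pulse. After its spike, the voltage stays in $[-2.2,0]$, even when the second pulse arrives. At the next use, the first pulse raises it to at least $0.9-2.2e^{-3}>0.55$.

For all values of the draws, the two gates thus compute the maximum and minimum of two spike times, as in race logic [15]. Batcher's network sorts $Q$ numbers with $O(Q\log^2Q)$ such comparisons [16]. We can therefore compute the median of an odd number $Q$ of spike times, all within a window of length $0.1$, with $O(Q\log^2Q)$ neurons of in-degree two.

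### The circuit

Let $n$ be a large power of two, and put $\ell=\log_2n$ and $\delta=1/(4\ell)$. Let $W$ be the largest power of two with

$$W\le\min\Big(K-1,\ \frac{\sigma_0^2n}{400\,\ell^2}\Big).$$

The output spikes, or *markers*, are numbered $k=0,1,2,\dots$ For $k\ge1$, define:

- the *span* $w$, the largest power of two that divides $k$ and is at most $W$;
- the *parent* $p=k-w$;
- the *margin* $m=\min(w,\lceil\sqrt{w\ell}/\sigma_0\rceil)$, and $q=k-m$.

Note that $m^2\le4w\ell/\sigma_0^2$, and hence

$$\frac{11m^2}n\le\frac{44W\ell}{\sigma_0^2n}\le\frac\delta2. \tag{S4}$$

Marker $k$ is timed by a committee of $Q$ *sensors*. Here $Q$ is the least odd integer above $Aw\ell^4$, and $A$ is a large constant. Put $G=ne^{34}$. Each sensor has feedforward weight $n$, threshold $m$ and initial voltage $-G$. It receives

- weight $2G$ from marker $p$;
- weight $-1$ from each marker $j$ with $p<j\le q$;
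- weight $-G$ from a private late gate, whose only input is the sensor itself.

Marker $p$ forces a spike, which sets the sensor to zero. The sensor then integrates until it fires a second time. This triggers its late gate, which silences it. A sorting network takes the median of the $Q$ late-gate spike times. It drives the neuron for marker $k$, which has threshold $1/2$ and input weight $1$.

The same neurons serve indices $k$ and $k+16n$, which have the same span. The neuron for marker $0$ starts at voltage $1$ and fires at $t_0=0$. The other marker neurons start at zero. Only sensors receive feedforward input. Marker neurons have decoding weight $1/n$, and all other neurons have decoding weight zero.

Every in-degree is at most $W+1\le K$. There are at most $\ell$ different spans. For each span $w$ there are at most $16n/w$ committees, each needing $O(w\ell^6)$ neurons. The total is $O(n\ell^7)$. We take $n$ as large as this bound permits, so that $n$ is of order $N/\log^7N$.

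### The timing of one marker

We define marker times $t_k$ recursively, assuming that the gates and the silencing work as described. We check afterwards that the network follows this recursion. Give each synapse and each threshold its own sequence of draws. The draws used by the sensors in step $k$ then occupy predetermined positions in these sequences, and are independent of those used in other steps.

Define the global and local errors

$$d_k=nx(t_k)-\sum_{j=1}^ke^{-(t_k-t_j)},\qquad a_k=d_k-e^{-(t_k-t_p)}d_p .$$

If $p\le j<k$, then repeatedly taking parents leads from $j$ to $p$ in at most $\log_2W\le\ell-1$ steps, because each step clears the lowest nonzero binary digit. Let $\mathcal C(j)$ be this chain, without $p$. Telescoping gives

$$d_j-e^{-(t_j-t_p)}d_p=\sum_{i\in\mathcal C(j)}e^{-(t_j-t_i)}a_i. \tag{S5}$$

We maintain the bounds

$$|a_j|\le\delta,\qquad \frac1{4n}\le t_j-t_{j-1}\le\frac2n. \tag{S6}$$

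After its forced spike, sensor $i$ of committee $k$ has a fresh threshold $m\xi_i$ and voltage $u(t)+\eta_i(t)$, where

$$u(t)=n\int_{t_p}^te^{-(t-s)}c(s)\,ds-\sum_je^{-(t-t_j)},\qquad \eta_i(t)=\sum_j(1-\xi_{ij})e^{-(t-t_j)}.$$

Both sums run over $p<j\le q$ with $t_j\le t$. Put

$$\zeta_i=m(\xi_i-1)-\eta_i(t_q),$$

and let $\zeta^*_k$ be the median of the $\zeta_i$. Given the earlier steps, the $\zeta_i$ are independent, identically distributed and symmetric about zero. We say that step $k$ *succeeds* if

$$|\eta_i(t_j)|\le\sigma_0m/2\ \text{ for all }i\text{ and all }p<j\le q,\qquad\text{and}\qquad|\zeta_k^*|\le\delta/2 .$$

The recursion stops at the first failure.

**Lemma.** *Suppose that (S6) holds for $1\le j<k$, and that $n$ is large. Then step $k$ succeeds with conditional probability at least $1-n^{-14}$. If it succeeds, each sensor next reaches threshold at a time $\tau_i\in(t_q,t_q+5m/n]$. With $t_k$ defined as the median of the $\tau_i$,*

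$$|a_k-\zeta_k^*|\le11m^2/n, \tag{S7}$$

*and (S6) holds for $j=k$.*

*Proof.* **Probability of success.** If $m=w$, then $\eta_i=0$. Otherwise, $\eta_i(t_j)$ is a sum of at most $w$ independent centred terms in $[-0.1,0.1]$. Hoeffding's inequality gives

$$\Pr\big(|\eta_i(t_j)|>\sigma_0m/2\big)\le2e^{-12.5\,\sigma_0^2m^2/w}\le2e^{-12.5\,\ell}\le2n^{-18}.$$

There are at most $Qw\le n^3$ such events.

Whenever $|\eta_i(t_q)|\le\sigma_0m/2$, the event $|\zeta_i|\le\delta/2$ asks $\xi_i$ to lie in a subinterval of $[1-\sigma_0,1+\sigma_0]$ of length $\delta/m$. Hence $\Pr(|\zeta_i|\le\delta/2)\ge g_0\delta/(2m)$. By symmetry, each of the two tails has probability at most $\frac12-g_0\delta/(4m)$. A second application of Hoeffding's inequality gives

$$\Pr(|\zeta_k^*|>\delta/2)\le2\exp\Big(-\frac{Qg_0^2\delta^2}{8m^2}\Big)\le2\exp\Big(-\frac{Ag_0^2\sigma_0^2\ell}{512}\Big).$$

This is at most $2n^{-18}$ for large $A$. A union bound proves the first claim. We now assume success.

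**Firing times.** For $p\le j\le q$, the value $u(t_j)$ is the left side of (S5), so $|u(t_j)|\le\ell\delta=1/4$. Between two markers, the drive adds at most $4$. If $q>p$, then $m\ge10$, and up to time $t_q$ the voltage is at most $4.25+m/20<0.9m$. So no sensor fires early.

At $t_q$ the voltage is at least $-m$. It then rises at a rate of at least $n-1.1m\ge n/2$ until it reaches a threshold of at most $1.1m$. This takes less than $5m/n$.

**Local error.** At $\tau_i$ we have $u(\tau_i)=m\xi_i-\eta_i(t_q)e^{-(\tau_i-t_q)}$, so

$$|u(\tau_i)-m-\zeta_i|\le\frac m{20}\cdot\frac{5m}n=\frac{m^2}{4n}.$$

On $[t_q,t_q+5m/n]$ we have $u\le\frac14+10m<n$, so $u$ is increasing there. Thus $u(t_k)$ is the median of the $u(\tau_i)$, and $|u(t_k)-m-\zeta^*_k|\le m^2/(4n)$. Moreover,

$$a_k=u(t_k)-\sum_{j=q+1}^ke^{-(t_k-t_j)}.$$

All $m$ times $t_j$ in this sum lie in $[t_q,t_q+5m/n]$. Whatever their order, the sum differs from $m$ by at most $10m^2/n$. This proves (S7), and (S4) then gives $|a_k|\le\delta$.

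**Order of the markers.** Using (S5) with $j=k-1$,

$$n\int_{t_{k-1}}^{t_k}e^{-(t_k-s)}c(s)\,ds-1=d_k-e^{-(t_k-t_{k-1})}d_{k-1}=a_k-\sum_{i\in\mathcal C(k-1)}e^{-(t_k-t_i)}a_i .$$

Since $t_k\ge t_q\ge t_{k-1}-2m/n$, each exponential in the last sum is at most $2$. The right side is thus at most $2\ell\delta=1/2$ in absolute value. So the integral term lies in $[1/2,3/2]$. As $1\le c\le2$, this forces $1/(4n)\le t_k-t_{k-1}\le2/n$. ∎

### Proof of Theorem 3

With probability at least $1-n^{-11}$, all steps $k\le n^3$ succeed. We work on this event. Then $t_{n^3}\ge n^2/4>N$, and no later committee is started before $t_{n^3}$.

*The network follows the recursion.* We argue by induction over spikes. By (S6), successive starts of the same committee are between $4$ and $32$ time units apart, and its first start occurs by time $32$.

A silenced sensor begins at a voltage in $[-1.1G,-0.9G]$. For $32$ time units its voltage stays below $2n-0.9Ge^{-32}<0$, so it remains silent. The parent's pulse then raises it to at least $0.7G$ and forces exactly one spike.

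By the lemma, all second spikes of the committee occur within $5w/n<0.1$ of the start. The conditions on the gates are therefore met. Each sensor is silenced at its second spike, and marker $k$ fires at $t_k$. Every neuron fires at most twice per use, and uses are at least $3$ apart. This gives the rate bound.

*The errors accumulate slowly.* Let $\chi_k=\zeta_k^*$ if all earlier steps succeeded and $|\zeta_k^*|\le\delta/2$, and let $\chi_k=0$ otherwise. By symmetry, the $\chi_k$ are martingale differences bounded by $\delta/2$. Azuma's inequality and a union bound show that, except with probability $2n^6e^{-20\ell}$,

$$\Big|\sum_{l=i'+1}^{i}\chi_{lW}\Big|\le\delta\sqrt{10\,\ell\,(i-i')}\qquad\text{for all }0\le i'<i\le n^3/W. \tag{S8}$$

The parent of $lW$ is $(l-1)W$, and $d_0=0$. Therefore

$$d_{iW}=\sum_{l=1}^ie^{-(t_{iW}-t_{lW})}a_{lW}=\int_0^\infty e^{-s}\sum_{\substack{1\le l\le i\\ t_{iW}-t_{lW}\le s}}a_{lW}\;ds .$$

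By (S6), the inner sum runs over at most $1+4ns/W$ consecutive indices. We bound it using (S4), (S7) and (S8). Integrating, with Jensen's inequality for the square root, gives

$$|d_{iW}|\le\delta\sqrt{10\,\ell\,(1+4n/W)}+\frac{44W\ell}{\sigma_0^2n}\Big(1+\frac{4n}W\Big)=O\Big(\sqrt{\frac n{W\ell}}+\ell\Big).$$

For $iW<k<(i+1)W$, (S5) gives $|d_k|\le|d_{iW}|+1/4$. For $t_k\le t<t_{k+1}$, we have $n|x(t)-\hat x(t)|\le|d_k|+5$, where we have included the contribution of marker $0$.

Finally, $W$ is of order $\min(K,n/\ell^2)$, and $n$ is of order $N/\log^7N$. Hence

$$\sup_{t\le N}|x(t)-\hat x(t)|=O\Big(\frac1{\sqrt{nW\ell}}+\frac\ell n\Big)=O\Big(\frac{\log^3N}{\sqrt{NK}}+\frac{\log^8N}N\Big).$$

Since $K<N$, this is the claimed bound. The total failure probability is below $1/N$ for large $N$. ∎

**Remark.** With exact components, take $W=Q=1$ in the same circuit. Each sensor then fires at $u=1$, so $a_k=d_k=0$ for all $k$. The network has $48n$ neurons, in-degree two, and error $O(1/n)$ at all times. The optimal error for exact components is therefore of order $1/N$ at constant in-degree under either reset.
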